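# A Randomized Adaptive Trust Region Method and a $\kappa^{1/3}$ Lower Bound for Standard Trust Region BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study, in exact arithmetic, trust region methods that solve the Euclidean subproblem exactly and apply the BFGS update at accepted steps only. The adaptive method of Zhang and Zhang and the traditional method can both need $\Omega(\kappa^{1/3})$ iterations to halve the error of a convex quadratic in three variables with condition number $\kappa$. The initial matrix can be taken arbitrarily close to the identity. BFGS with a backtracking line search needs $O(\log\kappa)$ iterations on the same problems. We then show that a random adaptive radius removes the obstruction. On strictly convex quadratics, with an initial matrix whose eigenvalues lie between the extreme eigenvalues of the Hessian, it needs $O(n\log^3(2\kappa)+\log(1/\epsilon))$ iterations in expectation, for any nonmonotone memory. With the monotone test, it has a polynomial and affine-invariant expected iteration bound on nondegenerate self-concordant functions that are bounded below.

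**Keywords**—Trust region method, BFGS update, Adaptive radius, Worst-case complexity, Randomized algorithm.

## 1. INTRODUCTION

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is convex and has a positive definite Hessian. The notation is as follows.

- $\|\cdot\|$ is the Euclidean norm, and $\|v\|_P=(v^TPv)^{1/2}$.
- $g$ and $H$ are the gradient and the Hessian of $f$, and $f^*=\inf f$.
- $x_k$ is the point reached after $k$ accepted steps, and $f_k,g_k,H_k$ are the values at $x_k$.
- $d_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.
- $\nu_k=\|g_k\|_{H_k^{-1}}$ is the Newton decrement. For a quadratic, $\nu_k^2=2(f_k-f^*)$.

A trust region BFGS method obtains its trial steps from

$$\min_d\ g_k^Td+\tfrac12d^TB_kd,\qquad\text{s.t. }\|d\|\le\Delta,\tag{2}$$

and after an accepted step it sets

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k}.\tag{3}$$

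Zhang and Zhang [1], following [2], argued that efficiency is lost when the radius ignores $g_k$ and $B_k$. They try the radii $c^p\|g_k\|\|B_k^{-1}\|$, $p=0,1,\dots$, so that the quasi-Newton step always comes first, and they use the nonmonotone test of [3]. Their experiments use (2) and (3). Their theorems assume bounded matrices or exact Hessians, and they give no iteration count. This leaves a basic question open: *which choices of the radius preserve the insensitivity of BFGS to ill-conditioning?*

For steps along the quasi-Newton direction, much is known. Byrd and Nocedal [4] introduced a trace–determinant potential for (3). Rodomanov and Nesterov [5] showed that, from a suitable initial matrix, the local superlinear phase starts after $O(n\log\kappa)$ unit steps. Rodomanov [6] gave global bounds under standard line searches. Gao and Goldfarb [7] studied self-concordant objectives, and Jin and Mokhtari [8] proved affine-invariant global bounds for strongly self-concordant ones.

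The global theory of (2) instead rests on the growth of $\|B_k\|$ [9–11], and it does not show the benefit of learning the Hessian. The fast local rate of the SR1 trust region method in [12] was proved with updates at rejected steps as well. We know of no bound for (2),(3) that is logarithmic in the condition number, nor of an example excluding one.

We prove two results.

1. No such bound holds for the radius of [1] or for the traditional radius. Both can need $\Omega(\kappa^{1/3})$ iterations on a quadratic in $\mathbb R^3$, with $B_0$ arbitrarily close to $I$ (Theorem 4.1). Shrinking the radius turns the step, so the accepted step can miss the curvature that caused the rejection. We show that this can recur at every iteration.
2. A randomized adaptive radius has such a bound in expectation, without extra gradients or updates (Theorem 3.1). It holds for strictly convex quadratics with any memory, and for self-concordant functions with the monotone test. No bound on $\{B_k\}$ is assumed.

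Section 2 states the algorithms. Section 3 proves the upper bound, Section 4 constructs the slow problems, and Section 5 discusses the limits of both results.

## 2. ALGORITHM MODEL

Since $y_k^Td_k>0$, the update preserves positive definiteness. The solution of (2) is therefore

$$d_k(\lambda)=-(B_k+\lambda I)^{-1}g_k$$

for a unique multiplier $\lambda\ge0$, which depends continuously on $g_k$, $B_k$, and $\Delta$. We call $d_k(0)$ the *full step*. Every $d=d_k(\lambda)$ satisfies

$$d^TB_kd\le-g_k^Td.\tag{4}$$

For an integer $N\ge0$, define

$$\operatorname{pred}_k(d)=-g_k^Td-\tfrac12d^TB_kd,\qquad f_{l(k)}=\max_{0\le j\le\min\{N,k\}}f_{k-j},\qquad r_k(d)=\frac{f_{l(k)}-f(x_k+d)}{\operatorname{pred}_k(d)}.$$

**ALGORITHM MODEL.**

**Step 0.** Take $c,\eta\in(0,1)$, $N\ge0$, $x_0$, and $B_0\succ0$. Put $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise, put $p=0$.

**Step 2.** Solve (2) with the radius given by one of the rules below. If the solution $d$ has $r_k(d)<\eta$, increase $p$ by one and repeat Step 2.

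**Step 3.** Put $x_{k+1}=x_k+d$, apply (3), increase $k$ by one, and return to Step 1.

We compare four rules.

- **(A) Adaptive.** $\Delta=c^p\|g_k\|\|B_k^{-1}\|$.
- **(T) Traditional.** The radius starts from $\Delta_0$ and is carried from trial to trial. After a trial step on the boundary, it is multiplied by $\gamma\ge1$ if the ratio exceeds a threshold $\eta_2<1$, and by $c$ if the ratio is negative. The remaining cases may be handled in any way.
- **(R) Randomized adaptive.** Let
$$\lambda(\tau)=\frac{c^{-\tau}-1}{\|B_k^{-1}\|}.$$
Put $\tau_0=0$. For $p\ge1$, draw $\tau_p$ uniformly from $[p-1,p]$, independently of all earlier draws. Take $\Delta=\|d_k(\lambda(\tau_p))\|$.
- **(D)** This is rule (R) with $\tau_p=p$.

**REMARK.**

(i) Rule (A) is that of [1]. In exact arithmetic we regard every positive definite matrix as safely positive definite, so no modified factorization is needed.

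(ii) Rule (T) covers the comparison method of [1], where $\gamma=3/2$ and $c=3/8$, and [13, Algorithm 4.1].

(iii) In (R), $\Delta\le c^{\tau_p}\|g_k\|\|B_k^{-1}\|$, and the trial step is $d_k(\lambda(\tau_p))$. Controlling the step through its multiplier is classical [14]. Rule (D) is included to show that the gain requires the randomization.

## 3. ANALYSIS OF CONVERGENCE

This section concerns rule (R). The letter $C$ denotes positive constants that depend only on $c$ and $\eta$.

**Assumption 3.1.**

(i) The function $f$ is closed, convex, and bounded below. It is three times continuously differentiable on its open domain, which contains $x_0$, and it equals $+\infty$ elsewhere. On the domain, $H(x)\succ0$ and, for some $M\ge0$,
$$|D^3f(x)[v,v,v]|\le2M\|v\|_{H(x)}^3\quad\text{for all }v.$$

(ii) Either $M=0$, so that $f$ is quadratic, or $N=0$.

Part (i) is self-concordance. It covers logarithmic barriers of polytopes and strongly convex $C^3$ functions with Lipschitz Hessian. We use one standard consequence [15, Theorems 4.1.5 and 4.1.6]: if $\rho=M\|d\|_{H(x)}<1$, then $x+d$ is in the domain and

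$$(1-\rho)^2H(x)\preceq H(x+d)\preceq(1-\rho)^{-2}H(x).\tag{5}$$

Let $\kappa$ be the supremum of the condition number of $H(x)$ on $\{f\le f_0\}$, a set that contains all iterates. Put

$$m=\min\{n,\,1+\log\kappa\},\qquad V=M^2(f_0-f^*),\qquad\theta=\frac{1-\eta}{16}.$$

**LEMMA 3.1.** *Suppose that Assumption 3.1 holds. Let $a_k=-g_k^Td_k$ and $\delta_k=4M^2a_k+12M\sqrt{a_k}$. Then:*

(i) *$H(x')\preceq e^{\delta_k}H(x)$ for all $x,x'$ on the segment $[x_k,x_{k+1}]$;*

(ii) *$\sum_{k<T}\delta_k\le C(V+\sqrt{TV})$;*

(iii) *$M\|d_k\|_{H_k}\ge\theta/2$ implies $\delta_k\ge\theta$.*

**PROOF.** The case $M=0$ is trivial, so let $M>0$ and $N=0$. Put $\phi(t)=f(x_k+td_k)$. Since $\phi(1)\le\phi(0)$,

$$\int_0^1(1-t)\phi''(t)\,dt\le a_k.\tag{6}$$

Let $t_0$ be the first $t\in[0,1]$ with $M(1-t)\sqrt{\phi''(t)}\le1/2$. Before $t_0$ we have $\sqrt{\phi''}\le2M(1-t)\phi''$. After $t_0$, (5) keeps $\phi''$ within a factor 4 of $\phi''(t_0)$, so (6) gives $(1-t_0)^2\phi''(t_0)\le8a_k$. Hence
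$$\int_0^1\sqrt{\phi''}\,dt\le2Ma_k+6\sqrt{a_k}.$$
Applying (5) along finer and finer partitions of the segment proves (i).

By (4), $f_k-f_{k+1}\ge\eta a_k/2$. Thus $\sum M^2a_k\le2V/\eta$, and the Cauchy–Schwarz inequality gives (ii).

For (iii), put $t_1=\theta/(2M\sqrt{\phi''(0)})\le1$. On $[0,t_1/2]$, the integrand in (6) is at least $\phi''(0)/8$. Therefore $a_k\ge t_1^2\phi''(0)/16=\theta^2/(64M^2)$. $\square$

As in [4,5], we measure the error of the model by a determinant potential. Ours is a multiple of the S-divergence [16]. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $A^{-1}B$, let

$$\Phi(B,A)=\sum_{i=1}^n\log\frac{(1+\mu_i)^2}{4\mu_i},\qquad\Phi_k=\Phi(B_k,H_k).$$

Each summand is nonnegative, vanishes at $\mu_i=1$, and is 1-Lipschitz in $\log\mu_i$.

**LEMMA 3.2.** *Let $A,B\succ0$ and $d\ne0$, and let $B_+$ be the BFGS update of $B$ with the pair $(d,Ad)$. Put $b=d^TBd/d^TAd$ and $\omega=\Phi(B,A)-\Phi(B_+,A)$. Then*

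$$e^\omega\ge\frac{(1+b)^2}{4b},\qquad\|(A-B)d\|^2_{(A+B)^{-1}}\le\omega\|d\|_{A+B}^2,\qquad A+B_+\succeq\frac{e^{-\omega}}4(A+B).\tag{7}$$

**PROOF.** By a change of variables, assume $A=I$ and $\|d\|=1$. Put $G=(I+B)^{-1}$, $w=Bd$, and $z=d^TGw$. Then $d^TGd=1-z$ and $w^TGw=b-z$. Hence

$$\frac{\det(I+B_+)}{\det(I+B)}=(2-z)\frac zb+\frac{z^2}b=\frac{2z}b,\qquad\frac{\det B_+}{\det B}=\frac1b,$$

and so $e^\omega=b/(4z^2)$. The concavity of $t/(1+t)$ gives $z\le b/(1+b)$, which proves the first inequality. It follows that
$$4z=2\sqrt b\,e^{-\omega/2}\ge(1+b)e^{-\omega}.$$
The second inequality now follows from $\|d-w\|_G^2=1+b-4z$. The third follows from $I+B_+\succeq I+B-ww^T/b\succeq(z/b)(I+B)$. $\square$

Let $A_k=\int_0^1H(x_k+td_k)\,dt$, so that $y_k=A_kd_k$. Let $\omega_k\ge0$ be the number $\omega$ that belongs to $A_k$, $B_k$, and $d_k$.

**LEMMA 3.3.** *Suppose that Assumption 3.1 holds. Let $Z_T$ be the number of $k<T$ at which the full step is rejected, and put $W_T=\Phi_0+2n\sum_{k<T}\delta_k$. Then*

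$$\Phi_T+\sum_{k<T}\omega_k\le W_T,\qquad\nu_T\le2\nu_0\exp(-T+4Z_T+CW_T).\tag{8}$$

**PROOF.** By Lemma 3.1(i), replacing $H_k$ by $A_k$, or $A_k$ by $H_{k+1}$, changes each $\log\mu_i$ by at most $\delta_k$. So $\Phi_{k+1}\le\Phi_k-\omega_k+2n\delta_k$, which gives the first assertion.

Write $\|\cdot\|_*$ for the norm of $(A_k+B_k)^{-1}$. By (7) and (4),

$$\|d_k\|_{A_k+B_k}^2\le4e^{\omega_k}d_k^TB_kd_k\le4e^{\omega_k}\|g_k\|_*\|d_k\|_{A_k+B_k}.$$

Since $\|y_k\|_*\le\|d_k\|_{A_k}$, every step satisfies $\|g_{k+1}\|_*\le5e^{\omega_k}\|g_k\|_*$. A full step has $g_{k+1}=(A_k-B_k)d_k$, so that $\|g_{k+1}\|_*\le4\sqrt{\omega_k}\,e^{\omega_k}\|g_k\|_*$.

Put $G_k=\|g_k\|_{(H_k+B_k)^{-1}}$. The last inequality in (7) gives

$$\frac{G_{k+1}}{G_k}\le e^{\delta_k+3\omega_k/2}\cdot\begin{cases}8\sqrt{\omega_k},&\text{for a full step},\\10,&\text{otherwise}.\end{cases}$$

Here $8\sqrt{\omega_k}\le e^{-1+C\omega_k}$ and $10\le e^{-1+4}$. Multiply these estimates, and use $G_0\le\nu_0$ and $H_T+B_T\preceq4e^{\Phi_T}H_T$. $\square$

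It remains to bound $Z_T$. We need a Markov inequality along the curve $d_k(\lambda)$, measured in the norm of the unknown Hessian. The proof uses the classical Bernstein ellipse argument; see [17] for inequalities of this type.

**LEMMA 3.4.** *Let $J=[\lambda',\lambda'']\subset[0,\infty)$, with $0<|J|\le\frac12(\lambda'+1/\|B_k^{-1}\|)$. Then*

$$\max_J\|d_k'(\lambda)\|_{H_k}\le\frac{44m^2}{|J|}\max_J\|d_k(\lambda)\|_{H_k}.$$

**PROOF.** Normalize the maximum on the right to 1. For a unit vector $v$, let $u(\lambda)=v^TH_k^{1/2}d_k(\lambda)$. Substitute $\lambda=\bar\lambda+\frac14|J|(\zeta+\zeta^{-1})$, where $\bar\lambda$ is the midpoint of $J$. Then $|u|\le1$ on $|\zeta|=1$. We bound $u$ on the annulus $1/2\le|\zeta|\le1$ in two ways.

First, on this annulus $|\lambda-\bar\lambda|\le\frac12(\bar\lambda+1/\|B_k^{-1}\|)$. Diagonalizing $B_k$ gives $\|d_k(\lambda)\|\le2\|d_k(\bar\lambda)\|$, so $|u|\le2\sqrt\kappa$. By the three circles theorem, $|u|\le|\zeta|^{-\log_2(2\sqrt\kappa)}$.

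Second, $u$ has at most $n$ poles $\zeta_i$ in the unit disc. They are simple and lie in $(-1/4,0)$. On the annulus,
$$\left|\frac{\zeta-\zeta_i}{1-\zeta_i\zeta}\right|\ge\frac{|\zeta|-1/4}{1-|\zeta|/4}\ge|\zeta|^2.$$
Multiplying $u$ by these Blaschke factors and applying the maximum principle gives $|u|\le|\zeta|^{-2n}$.

Thus $|u|\le|\zeta|^{-2m}\le e$ for $e^{-1/(2m)}\le|\zeta|\le1$. The image of this set is a filled ellipse. It contains all points whose distance from $J$ is at most $\frac12|J|(\cosh\frac1{2m}-1)$, a number that is at least $|J|/(16m^2)$. Cauchy's estimate gives $|u'|\le16e\,m^2/|J|$ on $J$. $\square$

The next lemma is the point at which randomization enters.

**LEMMA 3.5.** *Suppose that Assumption 3.1 holds. Then Step 2 is repeated only finitely often. If the full step is rejected at $x_k$, then, conditionally on the past,*

$$\Pr\{\omega_k+\delta_k\ge1/C\}\ge\frac1{Cm^2}.$$

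**PROOF.** For $d=d_k(\lambda(\tau))$, define

$$Q(\tau)=2(f_{l(k)}-f_k)+\eta\,d^TB_kd-2(1-\eta)g_k^Td.$$

The step passes the test exactly when $2[f(x_k+d)-f_k-g_k^Td]\le Q(\tau)$. Diagonalizing $B_k$ shows that $Q$ is nonincreasing. By (4),

$$Q(\tau)\ge(2-\eta)\,d^TB_kd.\tag{9}$$

With $\theta/0=\infty$, put
$$\varphi(\tau)=\|d\|_{H_k},\qquad\psi(\tau)=\frac{\varphi(\tau)}{\min\{\sqrt{Q(\tau)},\,\theta/M\}},\qquad U=\{\tau:\psi(\tau)<1-\theta\}.$$
By (5), the step passes the test whenever $\psi\le1-\theta$. As $\lambda\to\infty$, we have $\varphi^2=O(\lambda^{-2})$, while $Q$ is at least of order $\lambda^{-1}$. So $U$ contains all large $\tau$, and Step 2 terminates.

We claim that an accepted step with $\psi\ge1-2\theta$ has $\omega_k+\delta_k\ge1/C$. If $M\varphi\ge\theta/2$, this is Lemma 3.1(iii). Otherwise the minimum in $\psi$ equals $\sqrt Q$, and (5) and (9) give
$$d^TA_kd\ge(1-\theta)^2(1-2\theta)^2(2-\eta)\,d^TB_kd\ge(1+\theta)\,d^TB_kd.$$
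The claim then follows from (7).

Now let the full step be rejected, so that $\psi(0)>1-\theta$. Put $U'=U\cap\{\psi\ge1-2\theta\}$, and regard all the $\tau_p$ as drawn in advance. If the first $\tau_p$ that lies in $U$ belongs to $U'$, then the accepted step, whether it is this trial or an earlier one, has $\psi\ge1-2\theta$. We bound the probability of this event.

Let $P$ be the first integer for which $U\cap(0,P)$ has measure at least $1/2$. Each component $(\tau',\tau'')$ of this set has $\psi(\tau')=1-\theta$. The denominator of $\psi$ is nonincreasing, so $\varphi\le\varphi(\tau')$ on the component. Put
$$\ell=\min\left\{\tau''-\tau',\ \frac{\log(3/2)}{\log(1/c)}\right\},$$
and apply Lemma 3.4 to $J=[\lambda(\tau'),\lambda(\tau'+\ell)]$. On the initial fraction $\theta/(44m^2)$ of $J$, we get $\varphi\ge(1-\theta)\varphi(\tau')$, and hence $\psi\ge(1-\theta)^2$. Since $\lambda(\tau)$ is convex, this part corresponds to a $\tau$-interval of length at least $\theta\ell/(44m^2)$.

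Summing over the components gives $|U'\cap(0,P)|\ge1/(Cm^2)$. For each $p\le P$, the union bound shows that $\tau_1,\dots,\tau_{p-1}$ all miss $U$ with probability at least $1/2$. By independence, the required probability is at least $\frac12|U'\cap(0,P)|$. $\square$

**THEOREM 3.1.** *Suppose that Assumption 3.1 holds and that rule (R) is used, with any $B_0\succ0$. For $0<\epsilon<1$, let $T_\epsilon$ be the first $k$ with $\nu_k\le\epsilon\nu_0$. Then*

$$\mathbb E\,T_\epsilon\le C\left(m^2\Phi_0+m^4n^2M^2(f_0-f^*)\right)+2\log\frac2\epsilon+2.$$

*Replacing $m$ by $n$ gives a bound that is invariant under affine changes of variables.*

**PROOF.** We may assume $g_0\ne0$. Fix an integer $t\ge1$ and let $T=\min\{T_\epsilon,t\}$. The event that $k<T$ and the full step is rejected at $x_k$ is determined before the draws of iteration $k$. Lemma 3.5 and (8) therefore give

$$\mathbb EZ_T\le Cm^2\,\mathbb E\sum_{k<T}(\omega_k+\delta_k)\le Cm^2\,\mathbb EW_T.$$

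Since $\nu_{T-1}>\epsilon\nu_0$, (8) also gives $T-1\le\log(2/\epsilon)+4Z_T+CW_T$. By Lemma 3.1(ii) and Jensen's inequality,

$$\mathbb ET\le1+\log\frac2\epsilon+Cm^2\left(\Phi_0+nV+n\sqrt{V\,\mathbb ET}\right).$$

The term with the square root is at most $\frac12\mathbb ET+Cm^4n^2V$. Rearrange, and let $t\to\infty$. $\square$

**COROLLARY 3.1.** *Let $f$ be a strictly convex quadratic, and let the eigenvalues of $B_0$ lie between the extreme eigenvalues of its Hessian. For every $N$:*

(i) *rule (R) has $\mathbb ET_\epsilon\le Cm^2n\log\kappa+2\log(2/\epsilon)+2$;*

(ii) *the line search method, whose trial steps are $c^pd_k(0)$, has $T_\epsilon\le Cn\log\kappa+\log(2/\epsilon)+1$.*

**PROOF.** Here $V=0$ and $\Phi_0\le n\log\kappa$, which gives (i). The steps in (ii) satisfy (4), so the proof of Lemma 3.3 applies to them. By (9), a rejected full step has $d^THd>(2-\eta)d^TB_kd$. The same holds for its multiples, so $\omega_k\ge1/C$. Hence $Z_T\le C\Phi_0$, and (8) gives (ii). $\square$

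Part (ii) is in the spirit of [5,6] and serves only as a benchmark. In (i), a trial step passes the test once $2(1-\eta)\lambda\ge\|H\|$. Since $\|H\|\|B_k^{-1}\|\le4\kappa e^{\Phi_0}$, each iteration uses $O(1+n\log\kappa)$ function values.

## 4. A WORST-CASE TEST PROBLEM

Let $f(x)=\frac12x^TAx$ on $\mathbb R^3$, with

$$A=\begin{pmatrix}2&1&0\\1&2&0\\0&0&\kappa\end{pmatrix},\qquad B_0=\beta\begin{pmatrix}1&0&0\\0&1&-\sigma\\0&-\sigma&1\end{pmatrix},\qquad g_0=Ax_0=\begin{pmatrix}-1\\h\\u\end{pmatrix}.\tag{10}$$

The eigenvalues of $A$ are $1$, $3$, and $\kappa$. Superscripts denote components, and $e_1,e_2,e_3$ are the coordinate vectors.

We choose $u$ so that steps of length about $h$ have almost no third component. The update then does not learn the curvature $\kappa$. Longer trial steps point in a slightly different direction, meet that curvature, and fail.

**LEMMA 4.1.** *Fix $c\in(0,1)$, $N\ge0$, $R\ge1$, and $\sigma\in(0,1/2]$. For every sufficiently small $\xi>0$ there is $\Gamma\ge1$ such that the following holds for all sufficiently small $h>0$. Put*

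$$\beta=\xi/h,\qquad\kappa=\Gamma h^{-3},\qquad T=\lfloor\xi^2/h\rfloor.$$

*Let $\Lambda_k(g,B)\in[1/h,R/h]$ be any continuous functions of $g\ne0$ and $B\succ0$. Then there is $u\in[-h,h]$ such that the sequence defined by (10), (3), $\lambda_k=\Lambda_k(g_k,B_k)$, and $d_k=d_k(\lambda_k)$ has these properties for $0\le k\le T$:*

(i) *$\|g_k+e_1\|\le\xi$, $\ \frac12\le\lambda_k\|d_k\|\le2$, and $\|B_k\|\le2\beta$; for $k\ge1$, also $1\le1/\|B_k^{-1}\|\le3$;*

(ii) *$f_k-f_{k+1}\ge(1-O(h))\operatorname{pred}_k(d_k)$;*

(iii) *$f(x_k+d_k(\lambda))>f_{l(k)}$ for every $\lambda\in[0,c\lambda_k]$.*

**PROOF.** In this proof, $C$ and the constants in $O(\cdot)$ depend only on $c$, $R$, and $\sigma$. We take $\xi$ small first, and then $h$ small. Define

$$\ell_0=\lambda_0+\beta,\quad w_0=(B_0-\beta I)d_0,\qquad\ell_k=\lambda_k,\quad w_k=B_kd_k\quad(k\ge1).$$

In all cases $-g_k=\ell_kd_k+w_k$. Put $v=(2,1,0)^T$, $\iota_0=0$, and $\iota_k=1$ for $k\ge1$.

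We construct nested closed intervals $I_0\supset I_1\supset\dots\supset I_T$ of values of $u$. On $I_k$ we shall have $|y_k^{(3)}|\le h$, with $y_k^{(3)}=h$ at one endpoint and $y_k^{(3)}=-h$ at the other. In particular, $|d_k^{(3)}|\le h^4$. We shall also have

$$\|g_k+e_1\|\le\xi,\quad\|\ell_kd_k-e_1\|\le2\xi,\quad\left\|w_k-\frac{\iota_kv}{\ell_k}\right\|_\infty\le\sqrt\xi\,h,\quad w_k^{(3)}\ge\frac{\sigma\xi h}{16R^3}.\tag{11}$$

*The first interval.* The equations for $d_0$ are

$$\ell_0d_0^{(1)}=1,\qquad\ell_0d_0^{(2)}-\sigma\beta d_0^{(3)}=-h,\qquad\ell_0d_0^{(3)}-\sigma\beta d_0^{(2)}=-u.$$

Thus $d_0^{(2)},d_0^{(3)}=O(h^2)$ and $\ell_0d_0^{(3)}=-u+O(\xi h)$. At $u=\pm h$ we get $\mp y_0^{(3)}>h$, so $I_0$ exists by continuity. On $I_0$,
$$w_0=-\sigma\beta\,(0,d_0^{(3)},d_0^{(2)})^T=(\sigma\xi/\ell_0)e_3+O(h^3).$$
This gives (11) for $k=0$.

*Drift of the gradient and the matrix.* Suppose that $I_0,\dots,I_k$ have been constructed, with $k<T$, and let $u\in I_k$. For $j\le k$, (11) gives

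$$y_j=v/\ell_j+y_j^{(3)}e_3+O(\xi h),\qquad y_j^Td_j\ge\|d_j\|^2\ge h^2/C.\tag{12}$$

Hence $\|g_{k+1}+e_1\|=O(Th)=O(\xi^2)\le\xi$.

For $1\le j\le k$, we also have $w_j=O(h)$ and $w_j^Td_j\ge h^2/C$. So (3) gives $B_{j+1}-B_j=O(1)$. Since $d_0/\|d_0\|=e_1+O(h)$, the first update is $B_1=B_0-\beta e_1e_1^T+O(1)$. As $T\le\xi\beta$, it follows that

$$B_{k+1}=B_0-\beta e_1e_1^T+O(\xi\beta).\tag{13}$$

*The next interval.* Put $\rho=\ell_k/\lambda_{k+1}\in[1/R,R+1]$ and $q=d_{k+1}-\rho d_k$. The secant equation $B_{k+1}d_k=y_k$ gives the exact identities

$$(B_{k+1}+\lambda_{k+1}I)q=w_k-(1+\rho)y_k,\qquad w_{k+1}=\rho y_k+B_{k+1}q.\tag{14}$$

Therefore $q=O(h^2)$ and $B_{k+1}q=O(\xi h)$. With $\chi=(B_{k+1}q)^{(3)}$, the third row reads

$$\lambda_{k+1}q^{(3)}=w_k^{(3)}-(1+\rho)y_k^{(3)}-\chi.\tag{15}$$

At the endpoints of $I_k$, where $y_k^{(3)}=\pm h$, this gives $\mp q^{(3)}\ge h^2/(2R)$, and so $\mp y_{k+1}^{(3)}>h$. Since $y_{k+1}$ is continuous in $u$, the interval $I_{k+1}$ exists.

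On $I_{k+1}$ we have $q^{(3)}=O(h^4)$. Eliminating $y_k^{(3)}$ from (14) and (15),

$$w_{k+1}^{(3)}=\frac{\rho\,w_k^{(3)}+\chi}{1+\rho}+O(h^3).\tag{16}$$

By (11) and (12), the second row of the first identity in (14) gives

$$\lambda_{k+1}q^{(2)}=\frac{\iota_k-1-\rho}{\ell_k}+O(\sqrt\xi\,h)\le-\frac1{\lambda_{k+1}}+O(\sqrt\xi\,h)\le-\frac h{2R}.$$

Hence, by (13),
$$\chi=-\sigma\beta q^{(2)}+O(h^3)+O(\xi^2h)\ge\frac{\sigma\xi h}{4R^2}.$$
Now (16) gives the last inequality of (11) for $k+1$. It also gives
$$w_{k+1}^{(3)}\le\frac{R+1}{R+2}\sqrt\xi\,h+O(\xi h)\le\sqrt\xi\,h.$$
By (12) and (14), the first two components of $w_{k+1}$ agree with those of $v/\lambda_{k+1}$ up to $O(\xi h)$. Finally, $\lambda_{k+1}d_{k+1}=-g_{k+1}+O(h)$. This proves (11) for $k+1$ and completes the induction. Fix $u\in I_T$.

*Proof of (i) and (ii).* Let $b_3$ be the normalized projection of $e_3$ onto $d_k^\perp$. Let $b_2$ be the unit vector near $e_2$ that is orthogonal to $d_k$ and $e_3$. Then $b_2=e_2+O(\xi)$ and $b_3=e_3+O(h^3)$. By (10) and (13),

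$$S=(b_i^TB_kb_j)_{i,j=2,3}=\beta\begin{pmatrix}1&-\sigma\\-\sigma&1\end{pmatrix}+O(\xi\beta).\tag{17}$$

For $k\ge1$, write $B_k$ in the orthonormal basis $d_k/\|d_k\|,b_2,b_3$. Its first diagonal entry is $2+O(\sqrt\xi)$, the rest of its first row is $O(1)$, and $S\succeq\beta I/4$. Since $\beta$ is large, its smallest eigenvalue lies in $[1,3]$. The other parts of (i) follow from (11) and (13). Part (ii) follows from $-g_k^Td_k\ge h/C$ and $y_k^Td_k=O(h^2)$.

*Proof of (iii).* Let $z=d_k(\lambda)-d_k$. Then

$$(B_k+\lambda I)z=(\lambda_k-\lambda)d_k,\tag{18}$$

so $\|z\|\ge(1-c)\|d_k\|/2$. Write $z=\alpha d_k+t_2b_2+t_3b_3$. Projecting (18) onto $d_k^\perp$ gives

$$\binom{t_2}{t_3}=-\alpha(S+\lambda I)^{-1}\binom{b_2^Tw_k}{b_3^Tw_k}.$$

In particular, $\|z\|\le C|\alpha|h$. Hence $|\alpha|\ge1/C$ and $\|d_k(\lambda)\|\le C|\alpha|h$.

By (17), the off-diagonal entry of $S$ is negative. All entries of $(S+\lambda I)^{-1}$ are therefore positive. They are $O(1/(\beta+\lambda))$, and the diagonal entries are at least $1/(2\beta+\lambda)$. By (11), $b_3^Tw_k\ge\xi h/C$. Moreover, $b_2^Tw_k>0$ for $k\ge1$, while $b_2^Tw_0=O(h^3)$. Consequently

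$$|t_3|\ge\frac{|\alpha|\xi h}{C(\beta+\lambda)}\ge\frac{|\alpha|\xi h^2}C.$$

The third component of $d_k(\lambda)$ is $(1+\alpha)d_k^{(3)}+t_3b_3^{(3)}$, so it obeys a lower bound of the same form. Thus

$$f(x_k+d_k(\lambda))-f_k\ge-C|\alpha|h+\frac{\Gamma\xi^2\alpha^2h}C.$$

Since $|\alpha|\ge1/C$, we can choose $\Gamma$, independently of $h$, so that the right side exceeds $4Nh$. By (i) and (ii), each step decreases $f$ by an amount between $0$ and $4h$. Hence $f_{l(k)}-f_k\le4Nh$, and (iii) follows. $\square$

**THEOREM 4.1.** *Fix one of the rules (A), (T), and (D), any values of its parameters, and $\sigma\in(0,1/2]$. There is $c_0>0$ with the following property. For every sufficiently large $\kappa$, there are a strictly convex quadratic on $\mathbb R^3$ with condition number $\kappa$, a point $x_0$, and a matrix $B_0$ with $\|B_0-I\|=\sigma$, such that*

$$f_k-f^*\ge\tfrac12(f_0-f^*)\quad\text{and}\quad\|g_k\|\ge\tfrac12\|g_0\|\qquad\text{for all }k\le c_0\kappa^{1/3}.$$

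*The eigenvalues of $B_0$ lie between the extreme eigenvalues of the Hessian.*

**PROOF.** Use Lemma 4.1 with $R=100/c$ and $h=(\Gamma/\kappa)^{1/3}$. At each iteration we designate one trial. We let $\Lambda_k$ be its multiplier, projected onto $[1/h,R/h]$. Put $\mu_0=(1-\sigma)\beta$ and $\mu_k=1$ for $k\ge1$. By Lemma 4.1(i), the resulting sequence has $\mu_k\le1/\|B_k^{-1}\|\le3\mu_k$.

For (A), designate the integer $p$ with $c^p/\mu_k\in(ch/8,h/8]$. Its radius lies in $[ch/48,h/4]$.

For (T), take $\xi<1/\gamma$, and first suppose that $\Delta_0=h/4$. Generate a list of radii from $h/4$ by multiplying by $\gamma$ when the current term is at most $h/4$, and by $c$ otherwise. Designate, in order, the terms that are at most $h/4$. They lie in $[ch/4,h/4]$. All terms are at most $\gamma h/4$, whereas $\|d_k(0)\|\ge1/(4\beta)=h/(4\xi)$. So all these trial steps are on the boundary.

In both cases the projection is inactive. Indeed, if the multiplier were less than $1/h$, the designated radius would be at least $\|d_k\|\ge h/2$. If it were greater than $R/h$, that radius would be at most $\|d_k\|\le ch/50$.

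Every earlier trial at $x_k$ has a radius of at least $\|d_k\|/c$. Either it is the full step, or it lies on the boundary. Since $\lambda\|d_k(\lambda)\|$ is nondecreasing, its multiplier is at most $c\lambda_k$ in either case.

For (D), designate the least $p$ with $(c^{-p}-1)\mu_k\ge1/h$. Its multiplier lies in $[1/h,6/(ch)]$, and the earlier multipliers are again at most $c\lambda_k$.

By Lemma 4.1(iii), all earlier trials have negative ratios. By Lemma 4.1(ii), the designated trial has a ratio of at least $1-O(h)$, which exceeds $\eta$ and $\eta_2$. By induction, the algorithm generates the sequence of Lemma 4.1 for $T=\lfloor\xi^2(\kappa/\Gamma)^{1/3}\rfloor$ steps. On this sequence, $g_k=-e_1+O(\xi)$ and $f_k=\frac12g_k^TA^{-1}g_k=\frac13+O(\xi)$. This gives both inequalities.

Dividing $f$ and $B_0$ by $\beta$ leaves the iterates unchanged and gives $\|B_0-I\|=\sigma$. The extreme eigenvalues of the Hessian become $1/\beta$ and $\kappa/\beta$, which enclose those of $B_0$. Finally, a rescaling of $x_0$ accommodates any prescribed $\Delta_0$. $\square$

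Table 1 compares the methods on these problems.

**Table 1.** Proved iteration counts for halving $f-f^*$ on the problems of Theorem 4.1.

| Method | Iterations | Source |
|---|---|---|
| Rules (A), (T), (D), each on its own problem | $\Omega(\kappa^{1/3})$ | Theorem 4.1 |
| Rule (R) | $O(\log\kappa)$ in expectation | Corollary 3.1(i) |
| Backtracking line search | $O(\log\kappa)$ | Corollary 3.1(ii) |

## 5. CONCLUDING REMARKS

Trying the quasi-Newton step first, as proposed in [1], does not by itself protect trust region BFGS from ill-conditioning, whatever the fixed memory $N$. The accepted step must also reveal the curvature that made the longer steps fail. A random radius achieves this often enough, and it gives an affine-invariant bound even though the Euclidean subproblem is not affine invariant.

The results have several limits. The slow runs are highly unstable, so Theorem 4.1 restricts what can be guaranteed and does not describe typical floating-point behavior. The construction needs $\sigma>0$, and the case $B_0=I$ remains open. We have not proved that the exponent $1/3$ is the worst possible. Methods that also update at rejected steps are not covered by the lower bound. Finally, Theorem 3.1 counts accepted steps, and for nonquadratic functions it requires $N=0$.

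## REFERENCES

1. J.-L. Zhang and X.-S. Zhang, A nonmonotone adaptive trust region method and its convergence, *Comput. Math. Appl.* **45**, 1469–1477, (2003).
2. X.-S. Zhang, J.-L. Zhang and L.-Z. Liao, An adaptive trust region method and its convergence, *Sci. China Ser. A* **45**, 620–631, (2002).
3. L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* **23**, 707–716, (1986).
4. R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* **26**, 727–739, (1989).
5. A. Rodomanov and Y. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.* **188**, 744–769, (2021).
6. A. Rodomanov, Global complexity analysis of BFGS, arXiv:2404.15051, (2024).
7. W. Gao and D. Goldfarb, Quasi-Newton methods: Superlinear convergence without line searches for self-concordant functions, arXiv:1612.06965, (2016).
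8. Q. Jin and A. Mokhtari, Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance, arXiv:2507.00361, (2025).
9. M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Program.* **29**, 297–303, (1984).
10. G. Leconte and D. Orban, Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization, arXiv:2312.15151.
11. Y. Diouane, M.L. Habiboullah and D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, arXiv:2408.06243, (2024).
12. R.H. Byrd, H.F. Khalfan and R.B. Schnabel, Analysis of a symmetric rank-one trust region method, *SIAM J. Optim.* **6**, 1025–1039, (1996).
13. J. Nocedal and S.J. Wright, *Numerical Optimization*, 2nd edition, Springer, (2006).
14. S.M. Goldfeld, R.E. Quandt and H.F. Trotter, Maximization by quadratic hill-climbing, *Econometrica* **34**, 541–551, (1966).
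15. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, (2004).
16. S. Sra, Positive definite matrices and the S-divergence, *Proc. Amer. Math. Soc.* **144**, 2787–2797, (2016).
17. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, (1995).
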